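# Finding Effectors by a Preorder Sweep

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $k$-EFFECTORS problem asks for at most $k$ active nodes whose independent cascade best reproduces an observed activation state. The main result of Lappas, Terzi, Gunopulos and Mannila is that the problem is hard to solve or approximate in general graphs, but polynomial on trees directed away from their roots. We give a short, self-contained proof of both statements.

For trees, a single recursion along the preorder replaces the conversion to a binary tree, the arguments that justify the conversion, and the separate algorithm for forests. It uses $O(n^2k^2)$ arithmetic operations and stores $O(nk)$ numbers. For general graphs, where the original reduction is known to be incorrect, we write out a standard covering reduction. Unless P = NP, it excludes every constant approximation factor, and also $n^{1-\epsilon}$ for every fixed $\epsilon\in(0,1)$.

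**Keywords:** independent cascade, effectors, dynamic programming, inapproximability

## 1. INTRODUCTION

Take the following network, in which nodes 1, 2 and 3 are observed to be active and node 4 is not. Each edge is labeled with the probability that it transmits an activation.

```
          1/2         1
    (1) ------> (2) ------> (3)
     |
     |    1/2
     +--------> [4]
```

A cascade started at node 1 gets each of the other three nodes wrong with probability $1/2$, so its expected error is $3/2$. Starting it at both 1 and 2 lowers the error to $1/2$. The choice of node 2 also splits the problem. Nodes 2 and 3 no longer depend on any choice made elsewhere, and node 4 does not depend on any choice made among them. Thus, reading the nodes in the order $1,2,3,4$, we either pass over a node and move to the next one, or choose it and jump past its subtree. These two moves make up our whole algorithm.

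**Our contribution:** We reprove the two halves of the main result of Lappas et al. [6], for the independent cascade model.

- In general graphs, $k$-EFFECTORS is NP-hard to solve, and to approximate within any constant or within $n^{1-\epsilon}$. This holds even for acyclic graphs with unit weights and all nodes active (Theorem 1).
- In forests directed away from their roots, with arbitrary degrees, weights and activation states, an optimal solution can be found with $O(n^2k^2)$ arithmetic operations and $O(nk)$ stored numbers (Theorem 2). These are the bounds stated in [6].

The simplification that we claim is in the proof of Theorem 2. The proof of Theorem 1 takes only a few lines, but it specializes a known construction, and we do not claim to improve on that construction.

**Our approach:** The earlier proofs for cascades on trees [6, 7] recurse from a node to its children, and so must divide the budget among all of them. To keep this step cheap, they first rebuild the tree as a binary tree. We recurse on intervals of the preorder. The budget is then divided only when an effector is chosen, and always into two parts, whatever the degrees are.

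**Roadmap:** Section 2 reviews earlier proofs and the ideas we borrow, and Section 3 fixes the model. Section 4 states the problem and proves its hardness. Section 5 treats trees and forests, and Section 6 concludes.

## 2. RELATED WORK

Lappas et al. [6] introduced the problem. Their tree algorithm inserts dummy nodes to make the tree binary. Three observations then control the size, depth and optimum of the new tree. One dynamic program solves the binary instance, and a second distributes the budget over the components of a forest.

The closest recent proof is that of Liu and Tao [7, Section 4]. They solve influence maximization, which is the case where all nodes are active, on trees directed away from the root. They use the fact that only the lowest seeded ancestor of a node matters, which is our Observation 1. They too pass to a binary tree with dummy nodes, and obtain $O(n^2k^2)$ time with a table of $O(n^2k)$ entries.

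Dynamic programming along a depth-first order is an old technique. Johnson and Niemi [3] used it for knapsack and partition problems on trees, and Cho and Shaw [2] gave a depth-first algorithm for tree knapsack. Closest to ours is the algorithm of Vigneron et al. [9] for $k$-medians in directed trees. As we recall it, that algorithm also works with a depth-first numbering and attains the same time and space bounds. Our recursion is an adaptation of this technique to effectors, and we claim no novelty for the technique itself.

On the hardness side, [6] derives inapproximability from the assertion that deciding whether cost zero is attainable is NP-complete. Bulteau et al. [1, Lemma 1 and Section 5.4] showed that the reduction fails and that the zero-cost question can be answered in linear time. That auxiliary assertion is therefore false unless P = NP. They also remark that hardness of approximation follows from SET COVER reductions. Our reduction is of this kind. It is the covering construction with replicated elements, due to Kempe et al. [5] and described in [7, Section 3], applied to VERTEX COVER.

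The only outside result used in our proofs is the NP-completeness of VERTEX COVER [4].

## 3. PRELIMINARIES

A network is a directed graph $G=(V,E,p)$ with $n$ nodes and rational edge weights $p(u\to v)\in[0,1]$. An *activation vector* $\mathbf a\in\{0,1\}^V$ records the observed state, and $A=\{v:\mathbf a(v)=1\}$ is the set of *active* nodes. We write $[s,t)$ for the set of integers $u$ with $s\le u<t$.

A *rooted forest* is a disjoint union of trees whose edges point away from their roots. This is the orientation used by the tree algorithm of [6]. Some restriction on the orientation is necessary: when the edges point toward the root, even the all-active case is NP-hard [8].

### 3.1 The propagation model

In the *independent cascade* model [5], the nodes of a seed set $X$ are activated first. Every activated node $u$ then makes one independent attempt on each out-neighbor $v$, succeeding with probability $p(u\to v)$.

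Each edge is tried at most once, so we may toss all coins in advance. Declare each edge *live* independently, with probability equal to its weight. The probability that $v$ is eventually activated is then

$$\alpha(v,X)=\Pr[\,v\text{ is reachable from }X\text{ along live edges}\,].$$

## 4. THE PROBLEM

**PROBLEM 1 ($k$-EFFECTORS).** *Given $G$, $\mathbf a$ and an integer $1\le k\le n$, find $X\subseteq A$ with $|X|\le k$ that minimizes*

$$C(X)=\sum_{v\in V}|\mathbf a(v)-\alpha(v,X)|.$$

We denote the minimum by $\mathrm{OPT}$. The decision version asks whether $\mathrm{OPT}\le c$ for a given $c$.

VERTEX COVER asks whether an undirected graph $H$ has a set of $k$ vertices that meets every edge. We may assume that $H$ has $h\ge2$ vertices and that $1\le k\le h$. For a positive integer $M$, build a network $G_M$ as follows. Keep the vertices of $H$, and replace each edge $\{u,v\}$ by $M$ new sinks, each with an incoming edge from $u$ and one from $v$. Give all edges weight 1 and make all nodes active. The network is acyclic, and $C(X)$ is the number of nodes not reachable from $X$.

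**LEMMA 1.** *If $H$ has a vertex cover of size $k$, then $\mathrm{OPT}<h$ in $G_M$. Otherwise $\mathrm{OPT}\ge M$.*

PROOF. A cover of size $k$ reaches every sink, so its cost is $h-k$.

If there is no such cover, then any set $X$ of at most $k$ nodes avoids both endpoints of some edge of $H$. Each of the $M$ sinks of that edge, and each of the $h$ original vertices, is reached only if it belongs to $X$. Hence $C(X)\ge M+h-k\ge M$. □

**THEOREM 1.** *The $k$-EFFECTORS problem is NP-hard. Fix $\beta\ge1$ and $\epsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm approximates it within a factor $\beta$, or within a factor $n^{1-\epsilon}$. These statements hold even for acyclic networks with unit weights and all nodes active. On that class the decision version is NP-complete.*

PROOF. Suppose that an algorithm has ratio $\rho$ on $G_M$ and that $\rho h\le M$. By Lemma 1, its output costs less than $M$ exactly when $H$ has a cover of size $k$. That cost can be computed by a graph search. It therefore suffices to satisfy $\rho h\le M$ with $M$ polynomial in $h$.

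For $\rho=\beta$, take $M=\lceil\beta\rceil h$. For $\rho=n^{1-\epsilon}$, take $M=h^t$ with $t=\lceil3/\epsilon\rceil$. Then $n\le h+M\binom h2\le h^{t+2}$, and so

$$\rho h\le h^{\,t+3-\epsilon(t+2)}\le h^t=M.$$

Finally, $M=h$ and $c=h-1$ give a reduction to the decision version. With unit weights, that version is in NP by the same graph search. □

For arbitrary weights we assert NP-hardness but not membership in NP. Even evaluating $C(X)$ is then #P-hard on acyclic networks [1, Corollary 1].

## 5. EFFECTORS ON TREES AND FORESTS

Let $G$ be a rooted forest. Add a node $0$ with an edge of weight zero to every root. These edges are never live, so adding $0$ to a seed set changes nothing in $G$.

Name the nodes $0,1,\dots,n$ in preorder, that is, in the order in which a depth-first search from $0$ first visits them. Ancestors then precede descendants, and the subtree of each node $v$ is an interval $[v,e(v))$. For $v$ in the subtree of $x$, let $P(x,v)$ be the product of the weights on the path from $x$ to $v$, with $P(v,v)=1$.

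If a seed set $Y$ meets the path from $0$ to $v$, endpoints included, we call its last node on that path the *nearest seed* of $v$.

**OBSERVATION 1.** *If $x$ is the nearest seed of $v$ in $Y$, then $\alpha(v,Y)=P(x,v)$.*

PROOF. Every path from $Y$ to $v$ ends with the path from $x$ to $v$. Thus $v$ is reached exactly when all edges of the latter are live. □

### 5.1 The recursion

Our subproblem is to finish the subtree of a seed $x$, starting at position $v$, with $j$ effectors left. For $x<v\le e(x)$ and $0\le j\le k$, define

$$R_x(v,j)=\min_{\substack{X\subseteq A\cap[v,e(x))\\ |X|\le j}}\ \sum_{u\in[v,e(x))}\bigl|\mathbf a(u)-\alpha(u,X\cup\{x\})\bigr|. \tag{1}$$

Then $\mathrm{OPT}=R_0(1,k)$. Also $R_x(e(x),j)=0$, because the sum is empty.

**LEMMA 2.** *For $x<v<e(x)$ and $0\le j\le k$,*

$$R_x(v,j)=\min\begin{cases}|\mathbf a(v)-P(x,v)|+R_x(v+1,\,j),\\[4pt] R_v(v+1,\,i)+R_x(e(v),\,j-1-i)&\text{for }0\le i<j,\text{ if }v\in A.\end{cases} \tag{2}$$

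PROOF. We split the sets $X$ in (1) according to whether they contain $v$.

The sets with $v\notin X$ are exactly those allowed in $R_x(v+1,j)$. All their members come after $v$, so the nearest seed of $v$ is $x$. The term of $v$ is therefore $|\mathbf a(v)-P(x,v)|$, and the other terms form the sum that defines $R_x(v+1,j)$. This gives the first line.

A set with $v\in X$ requires $v\in A$ and $j\ge1$, and the term of $v$ is then zero. Write

$$X=\{v\}\cup X'\cup X'',\qquad X'\subseteq A\cap[v+1,e(v)),\qquad X''\subseteq A\cap[e(v),e(x)).$$

A node of $[v+1,e(v))$ lies below $v$, so its nearest seed belongs to $X'\cup\{v\}$. A node of $[e(v),e(x))$ has no ancestor in the subtree of $v$, so its nearest seed belongs to $X''\cup\{x\}$. By Observation 1, the sum in (1) is the objective of $R_v(v+1,\cdot)$ at $X'$ plus the objective of $R_x(e(v),\cdot)$ at $X''$.

The two sets are linked only by $|X'|+|X''|\le j-1$. This holds exactly when $|X'|\le i$ and $|X''|\le j-1-i$ for some $0\le i<j$. Minimizing over the two sets separately gives the second line. □

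### 5.2 The algorithm

**THEOREM 2.** *On a rooted forest, $k$-EFFECTORS can be solved optimally in polynomial time. The algorithm stores $O(nk)$ numbers and performs $O(k^2S)$ arithmetic operations, where $S\le n^2$ is the sum, over all nodes of the forest, of the sizes of their subtrees.*

PROOF. Process $x=n,n-1,\dots,0$. For each $x$, compute $P(x,\cdot)$ in one forward pass over its subtree. Then fill the table $R_x$ by (2), in decreasing order of $v$. Keep the row $R_x(x+1,\cdot)$ and discard the others.

Every table entry on the right of (2) lies either in a completed row of the current table or in the row kept for a node $v>x$. The current table and the kept rows together hold $O(nk)$ numbers. Table $R_x$ has $(e(x)-x)(k+1)$ entries, each computed with $O(k)$ operations. The total is $O(k^2(S+n+1))=O(k^2S)$.

To obtain the effectors, follow the minimizing choices in $R_0$ from the entry $(1,k)$. Whenever the second line of (2) is used, output $v$, put $(v,i)$ in a queue, and continue from $(e(v),j-1-i)$. Then, for each queued pair $(v,i)$ in turn, rebuild $R_v$ and do the same from $(v+1,i)$. Each table is rebuilt at most once and only one is held at a time, so both bounds are preserved.

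Finally, let $D$ be the product of the denominators of the weights. Every probability and cost computed is a multiple of $1/D$ in $[0,n]$, and so has polynomially many bits. □

When the average subtree has size $O(\log n)$, the bound becomes $O(k^2n\log n)$, matching the sharper estimate in [6]. The proof also covers real observations $\mathbf a(v)\in[0,1]$, with any prescribed set $A$ of eligible nodes. One only adds the cost $1-\mathbf a(v)$ of the chosen node to the second line of (2).

**Discussion:** Compared with [6, 7], the proof needs no binary tree. It therefore needs no argument that a conversion preserves the optimum and the size of the instance, and no rules for dummy nodes inside the recursion. Only one of its two cases divides the budget. Leaves, nodes of high degree and disconnected inputs are all handled by (2), with the empty interval as the sole base case.

Observation 1 also settles two points in the original argument. First, the recursion of [6] carries the whole current seed set as an argument, although its table is counted as having $nk$ entries. In (1), a single seed suffices. Second, Equation (1) of [6] treats the paths from different seeds as independent even when they share edges. On a path $1\to2\to3$ with both weights $1/2$ and seeds $\{1,2\}$, that formula gives node 3 the probability $5/8$, whereas the cascade gives $1/2$. Theorem 2 concerns the cascade probabilities, in terms of which the problem is defined.

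## 6. CONCLUSIONS

Each half of the complexity result for $k$-EFFECTORS rests on one elementary fact. In general graphs, an uncovered edge can be made arbitrarily expensive by replication. In a rooted forest, choosing an effector cuts an independent interval out of the preorder. The second fact yields a two-case recursion that attains the time and space bounds of [6] for trees and forests at once.

## 7. REFERENCES

[1] L. Bulteau, S. Fafianie, V. Froese, R. Niedermeier, and N. Talmon. The complexity of finding effectors. In *TAMC*, LNCS 9076, pages 224–235, 2015. Numbering follows the full version, arXiv:1411.7838.

[2] G. Cho and D. X. Shaw. A depth-first dynamic programming algorithm for the tree knapsack problem. *INFORMS Journal on Computing*, 9(4):431–438, 1997.

[3] D. S. Johnson and K. A. Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees. *Mathematics of Operations Research*, 8(1):1–14, 1983.

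[4] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103, 1972.

[5] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, pages 137–146, 2003.

[6] T. Lappas, E. Terzi, D. Gunopulos, and H. Mannila. Finding effectors in social networks. In *KDD*, 2010.

[7] P. Liu and B. Tao. Algorithms and complexity of influence maximization on directed acyclic graphs. arXiv:2606.00585, 2026.

[8] Z. Lu, Z. Zhang, and W. Wu. Solution of Bharathi–Kempe–Salek conjecture for influence maximization on arborescence. *Journal of Combinatorial Optimization*, 33(2):803–808, 2017.

[9] A. Vigneron, L. Gao, M. J. Golin, G. F. Italiano, and B. Li. An algorithm for finding a $k$-median in a directed tree. *Information Processing Letters*, 74(1–2):81–88, 2000.
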